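# State-Dependent Local Projections and Backshifted VARs: Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Winkler (2026) proved that a backshifted vector autoregression (VAR) reproduces a state-dependent local projection (LP) up to the lag order, and that the LP recovers the projection of a convex average of causal effects on the interaction terms. I give short, self-contained proofs of both statements at full strength. Each proof applies one linear operator, the conditional regression slope on the shock, to one identity. The VAR argument also gives the exact gap between the two methods beyond the lag order.

## 1 Introduction

To learn how a state $S_{t-1}$ shapes the effect of a shock $X_t$ on an outcome $Y_{t+h}$, researchers add interaction terms to the local projection of Jordà (2005):

$$
Y_{t+h}=f(S_{t-1})'X_t\,\beta^h+\text{error}. \tag{1}
$$

The main result of Winkler (2026) has two parts. Proposition 1 of that paper says that, for a binary state, the LP response can also be obtained by iterating VARs that all condition on the pre-shock state. Proposition 2 says that, for an arbitrary state, $\beta^h$ is the coefficient from regressing an average causal effect on $f(S_{t-1})$.

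This paper proves both parts with the operator

$$
R_s[W]\equiv\frac{\mathbb E_s[WX_t]}{\sigma^2},\qquad \mathbb E_s[\,\cdot\,]\equiv\mathbb E[\,\cdot\mid S_{t-1}=s],\qquad \sigma^2\equiv\mathbb E[X_t^2]. \tag{2}
$$

There are two simplifications.

First, I apply $R_s$ to each VAR equation *before* iterating. The residual drops out, and what remains says that the LP coefficients obey the recursion that defines the VAR response. The original proof first builds, by induction, a representation of the future data in terms of all intervening forecast errors. That construction is no longer needed.

Second, I apply $R_s$ to an expansion of the conditional mean in step functions. The slope of a step on the shock is, by definition, the causal weight. Centering the steps at zero gives each of them the sign of the shock. This one fact makes the weights nonnegative, shows that they integrate to one, and justifies the only interchange of integrals. The identification theorem that the original proof imports is not assumed.

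*Literature.* Both propositions and the backshifted VAR are due to Winkler (2026). Section 3.3 of that paper explains the case $h=1$ by projecting a VAR equation on the shock, which is the first step of the recursion used here. Multiplying an autoregression by one of its regressors and taking expectations is the classical Yule–Walker device (Lütkepohl, 2005, Chapter 2). LP–VAR equivalence without states was established by Plagborg-Møller and Wolf (2021), and Ludwig (2026) gives a finite-sample version.

The reading of a regression slope as a weighted average derivative appears in Yitzhaki (1996) and Angrist, Graddy and Imbens (2000). Rambachan and Shephard (2025) brought it to LPs. Kolesár and Plagborg-Møller (2025) proved it under the weak conditions on which Winkler relies, and Vianna (2026, Lemma 2.1) gives a recent direct proof that also expands around zero. In probability theory the same formula is the zero-bias identity of Goldstein and Reinert (1997). I borrow the sign argument from that literature: the product of the shock and a centered step is the integrand of the $K$ function in Stein's method (Chen, Goldstein and Shao, 2011, Chapter 2). David et al. (2026) use the ratio (2) to identify state-dependent responses when the shock enters linearly.

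*Outline.* Section 2 shows the idea in an example. Sections 3 and 4 state the two results and compare the arguments with earlier ones. Section 5 concludes, and the appendices contain the complete proofs.

## 2 Running Example and Preview of the Argument

Throughout, the shock date $t$ is fixed, and $X_t$ has mean zero, has variance $\sigma^2\in(0,\infty)$ and is independent of $S_{t-1}$. Hence $\mathbb E_s[X_t^2]=\sigma^2$, and $R_s[W]$ is the slope from regressing $W$ on $X_t$ in state $s$. The operator acts entrywise on square-integrable vectors. It is linear, sends $X_t$ to one, and sends to zero anything orthogonal to $X_t$ under $\mathbb E_s$.

**Example.** Winkler's running example is the stationary switching autoregression

$$
Y_t=\rho(S_{t-1})Y_{t-1}+a(S_t)X_t,
$$

driven by i.i.d. shocks and an independent two-state Markov chain. Substitution gives the first two LP responses:

$$
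R_s[Y_t]=\mathbb E_s[a(S_t)],\qquad R_s[Y_{t+1}]=\mathbb E_s[\rho(S_t)a(S_t)].
$$

A conventional state-dependent VAR forecasts $Y_{t+1}$ by $\rho(S_t)Y_t$. This coefficient is still random given $S_{t-1}=s$, so it cannot be moved outside $R_s$. Averaging it separately gives $\mathbb E_s[\rho(S_t)]\,\mathbb E_s[a(S_t)]$, which in general is not the LP response.

The backshifted VAR instead fits $Y_{t+1}=bX_t+cY_t+e$ by least squares under $\mathbb E_s$. Now $b$ and $c$ are constants, and $e$ is orthogonal to the regressor $X_t$. Applying $R_s$ gives

$$
R_s[Y_{t+1}]=b+c\,R_s[Y_t].
$$

The left side is the LP response and the right side is the VAR response. Their equality is one of the normal equations, and there is no need to solve for $b$ and $c$.

## 3 Local Projections and the Backshifted VAR

### 3.1 The Conditional Projections

In this section the state is binary, and $s$ is a value that $S_{t-1}$ takes with positive probability. Let $y_\tau=(X_\tau,Y_\tau)'$. For a lag order $p\ge1$, define the companion vector $\mathbf Y_\tau=(y_\tau',\ldots,y_{\tau-p+1}')'$.

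**Assumption 1.** At every date $\tau$, the vector $y_\tau$ has finite second moments. The shock $X_\tau$ has mean zero and positive variance, and it is independent of $(y_{\tau-1},S_{\tau-1},y_{\tau-2},S_{\tau-2},\ldots)$.

The $k$th backshifted VAR, $k\geq 0$, projects $\mathbf Y_\tau$ on $\mathbf Y_{\tau-1}$ conditionally on $S_{\tau-1-k}$. It is used at date $\tau=t+k$, where the conditioning variable is $S_{t-1}$. On the event $S_{t-1}=s$ it reads

$$
\mathbf Y_{t+k}=\boldsymbol\Pi^k(s)\,\mathbf Y_{t+k-1}+\mathbf A^k(s)\,\mathbf E^{k,\perp}_{t+k}. \tag{3}
$$

Here $\boldsymbol\Pi^k(s)$ is any least squares coefficient under $\mathbb E_s$. The last term is the residual, so it is orthogonal under $\mathbb E_s$ to every entry of $\mathbf Y_{t+k-1}$.

The residual is factored by ordering the shock first. By Assumption 1 it has the form $(X_{t+k},e^k_{t+k},0,\ldots,0)'$. Write $e^k_{t+k}=\alpha_k(s)X_{t+k}+e^{k,\perp}_{t+k}$ with $\mathbb E_s[e^{k,\perp}_{t+k}X_{t+k}]=0$. Then

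$$
\mathbf E^{k,\perp}_{t+k}=\begin{pmatrix}X_{t+k}\\ e^{k,\perp}_{t+k}\end{pmatrix},\qquad
\mathbf A^k(s)=\begin{pmatrix}1&0\\ \alpha_k(s)&1\\ \mathbf 0&\mathbf 0\end{pmatrix}.
$$

The top block of $\mathbf A^k(s)$ is the Cholesky factor of the residual covariance, rescaled to have unit diagonal. The backshifted response is

$$
\theta^b_{\mathit{VAR},h}(s)\equiv\big(\boldsymbol\Pi^h(s)\cdots\boldsymbol\Pi^1(s)\,\mathbf A^0(s)\big)_{2,1}.
$$

### 3.2 The Equivalence Result

**Proposition 1** (Winkler, 2026, Proposition 1). *Under Assumption 1,*

$$
\theta^b_{\mathit{VAR},h}(s)=\frac{\mathbb E_s[Y_{t+h}X_t]}{\mathbb E_s[X_t^2]} \tag{4}
$$

*whenever $0\le h\le p$. The same is true at a horizon $h>p$ provided that*

$$
\mathbb E_s\big[\mathbf E^{k,\perp}_{t+k}X_t\big]=\mathbf 0\qquad\text{for }k=p+1,\ldots,h. \tag{5}
$$

Appendix A gives the proof. Condition (5) is Winkler's condition written at date $t+k$. The original statement also assumes covariance stationarity and suppresses the date in the coefficients. Since each VAR is used at a single date, finite second moments are enough.

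The original proof expresses $\mathbf Y_{t+h}$ through $\mathbf Y_{t-1}$ and $h+1$ error vectors. This takes an induction over a triangular array of coefficient matrices, after which orthogonality removes every term but one. Appendix A uses the same orthogonality relations at the start, and so tracks only one deterministic vector per horizon.

**Remark 1.** The argument also measures the failure of (4). For $k\ge1$, Assumption 1 gives $R_s[X_{t+k}]=0$. Thus $R_s$ sends the residual in (3) to $(0,r_k,0,\ldots,0)'$, where $r_k\equiv R_s[e^{k,\perp}_{t+k}]$. Keeping these terms in recursion (A.1) gives, for $h>p$,

$$
R_s[Y_{t+h}]-\theta^b_{\mathit{VAR},h}(s)=r_h+\sum_{k=p+1}^{h-1}\big(\boldsymbol\Pi^h(s)\cdots\boldsymbol\Pi^{k+1}(s)\big)_{2,2}\,r_k .
$$

At the first horizon $k$ with $r_k\ne0$, the gap is exactly $r_k$. Condition (5) is therefore necessary as well as sufficient for the two responses to agree at every horizon through $h$.

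## 4 The Causal Content of the Local Projection

### 4.1 Framework

The state may now be continuous or multidimensional. Let

$$
Y_{t+h}=\psi_h(X_t,U_{h,t+h}),
$$

where $\psi_h$ is measurable and $U_{h,t+h}$ collects the other determinants of the outcome. With $Q(s,\cdot)$ the conditional law of $U_{h,t+h}$ given $S_{t-1}=s$, the conditional average structural function is

$$
\Psi_h(x,s)\equiv\int\psi_h(x,u)\,Q(s,du).
$$

**Assumption 2.** The shock $X_t$ has mean zero and is independent of $(S_{t-1},U_{h,t+h})$.

Under this assumption $Q(s,\cdot)$ is also the law of $U_{h,t+h}$ given $(X_t,S_{t-1})=(x,s)$. Consequently,

$$
\mathbb E[Y_{t+h}\mid X_t,S_{t-1}]=\Psi_h(X_t,S_{t-1}). \tag{6}
$$

Suppose that $X_t$ takes values in an interval $I$, possibly unbounded. Write $\Psi_h'$ for the derivative in $x$, and put $f_{t-1}=f(S_{t-1})$. The weights and the average marginal effect are

$$
\omega_X(x)\equiv\frac{\operatorname{Cov}\big[\mathbb I[X_t\ge x],X_t\big]}{\sigma^2},\qquad
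\theta_h(s,\omega_X)\equiv\int_I\omega_X(x)\,\Psi_h'(x,s)\,dx. \tag{7}
$$

**Assumption 3.**

(i) $Y_{t+h}$, $f_{t-1}$ and $X_t$ have finite second moments, $\sigma^2>0$, and $\mathbb E[f_{t-1}f_{t-1}']$ is positive definite.

(ii) For almost every $s$, the function $\Psi_h(\cdot,s)$ is absolutely continuous on compact subintervals of $I$.

(iii) For almost every $s$, $\int_I\omega_X(x)\,|\Psi_h'(x,s)|\,dx<\infty$.

Winkler states (ii) and (iii) for the conditional mean, which is identified with $\Psi_h$ through (6). The proof uses (6) as its only link to the structural model, so it applies to any version of the conditional mean that satisfies (ii) and (iii). Winkler also assumes covariance stationarity and a continuously distributed shock. Neither is used here. In the case without states, Kolesár and Plagborg-Møller (2025) already dispense with a continuous distribution.

### 4.2 The Estimand

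**Proposition 2** (Winkler, 2026, Proposition 2). *Under Assumptions 2 and 3, $\omega_X$ is a probability density on $I$, and $R_s[Y_{t+h}]=\theta_h(s,\omega_X)$ for almost every $s$. The population coefficient in (1) is*

$$
\begin{aligned}
\beta^h&\equiv\mathbb E\big[X_t^2f_{t-1}f_{t-1}'\big]^{-1}\,\mathbb E\big[f_{t-1}X_tY_{t+h}\big]\\
&=\mathbb E\big[f_{t-1}f_{t-1}'\big]^{-1}\,\mathbb E\big[f_{t-1}\,\theta_h(S_{t-1},\omega_X)\big].
\end{aligned} \tag{8}
$$

Appendix B gives the proof. The idea can be read off (7). The operator $R_s$ sends the step $\mathbb I[X_t\ge x]$ to $\omega_X(x)$, and it sends constants to zero. Up to a constant, $\Psi_h(X_t,s)$ is a superposition of steps with heights $\Psi_h'(x,s)\,dx$. Its slope is the same superposition of the weights.

The two propositions combine when the state is binary and $f(s)=(1,s)'$, since the projection in (8) is then exact. Under Assumptions 1–3 and for $h\le p$,

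$$
\theta^b_{\mathit{VAR},h}(s)=R_s[Y_{t+h}]=\theta_h(s,\omega_X)=\beta_0^h+s\beta_1^h .
$$

### 4.3 Discussion: Which Steps Are Saved?

Winkler obtains the analytic part of Proposition 2 by applying Proposition 1 of Kolesár and Plagborg-Møller (2025) to each conditional law. That result in turn rests on their general treatment of weighted average derivatives.

The shortest written proof I know in the LP literature is that of Vianna (2026, Appendix A.1), which has no states but allows transformations of the shock. It assumes the absolute integrability needed for Fubini's theorem. It then integrates over the two half-lines separately, rejoins them using centering and the absence of atoms, and treats the sign and mass of the weights in a further step. To use it here, one would also have to derive its integrability hypothesis from Assumption 3(iii).

In Appendix B, the single inequality in (B.1) does all of this. There is no split of the integral, atoms need no attention, and Assumption 3(iii) is itself the Fubini condition. The underlying tools are still the fundamental theorem of calculus and the Fubini–Tonelli theorem. For Proposition 2, the gain is thus a shorter complete argument from known ingredients. For Proposition 1, the main construction of the earlier proof disappears.

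## 5 Conclusion

The backshifted VAR response and the average marginal effect are two expressions for the conditional slope $R_s[Y_{t+h}]$. The first comes from applying $R_s$ to the VAR equations, and the second from applying it to an expansion in steps. The state-dependent LP projects this slope on the interaction terms.

## Appendices

### A Proof of Proposition 1

Let $m_k\equiv R_s[\mathbf Y_{t+k}]$. Applying $R_s$ to (3) gives

$$
m_k=\boldsymbol\Pi^k(s)\,m_{k-1}+R_s\big[\mathbf A^k(s)\mathbf E^{k,\perp}_{t+k}\big],\qquad k=0,\ldots,h. \tag{A.1}
$$

We have $m_{-1}=\mathbf 0$ by Assumption 1, and $R_s[\mathbf E^{0,\perp}_t]=(1,0)'$ by construction. So $m_0$ is the first column of $\mathbf A^0(s)$.

For $k\geq1$, the last term of (A.1) vanishes. If $k\le p$, this is because $X_t$ is one of the regressors in $\mathbf Y_{t+k-1}$. If $k>p$, it follows from (5). Hence $m_h=\boldsymbol\Pi^h(s)\cdots\boldsymbol\Pi^1(s)\,m_0$, and the second entry of this equation is (4). ∎

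### B Proof of Proposition 2

Drop the time subscripts, and note that $0=\mathbb E[X]$ lies in $I$. Define the centered step

$$
D(x)\equiv\mathbb I[X\ge x]-\mathbb I[0\ge x].
$$

Because $z\mapsto\mathbb I[z\ge x]$ is nondecreasing and $\mathbb E[X]=0$,

$$
XD(x)\ge0,\qquad \mathbb E[XD(x)]=\sigma^2\omega_X(x). \tag{B.1}
$$

So $\omega_X\ge0$. Since $\int_I XD(x)\,dx=X^2$, Tonelli's theorem gives $\int_I\omega_X(x)\,dx=1$.

Fix a state $s$ satisfying Assumption 3(ii) and (iii). By the fundamental theorem of calculus,

$$
\Psi_h(X,s)=\Psi_h(0,s)+\int_I D(x)\,\Psi_h'(x,s)\,dx. \tag{B.2}
$$

Multiply (B.2) by $X$ and take expectations. Fubini's theorem applies because, by (B.1),

$$
\int_I\mathbb E\big|XD(x)\Psi_h'(x,s)\big|\,dx=\sigma^2\int_I\omega_X(x)\,|\Psi_h'(x,s)|\,dx<\infty .
$$

The result is $\mathbb E[X\Psi_h(X,s)]=\sigma^2\theta_h(s,\omega_X)$. By (6) and the independence of $X$ and $S$, the left side equals $\mathbb E_s[XY]$ for almost every $s$. This proves $R_s[Y]=\theta_h(s,\omega_X)$.

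Finally, independence gives $\mathbb E[X^2ff']=\sigma^2\,\mathbb E[ff']$. In particular $fX$ is square integrable, so $fXY$ is integrable and

$$
\mathbb E[fXY]=\mathbb E\big[f\,\mathbb E[XY\mid S]\big]=\sigma^2\,\mathbb E\big[f\,\theta_h(S,\omega_X)\big].
$$

Inserting these two moments in the definition of $\beta^h$ and cancelling $\sigma^2$ gives (8). ∎
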